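\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Gr}[1]{\mathsf{#1}}
\newcommand{\CGr}[1]{\overline{\mathsf{#1}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hq}{\mathcal{H}_q}
\newcommand{\Fam}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SRG}{\mathsf{srg}}

\begin{document}
\title{Rational Shannon Capacities of Strongly Regular Graphs with Given Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lov\'{a}sz $\theta$-function of a strongly regular graph depends only on its four parameters. This paper shows that these parameters can leave the Shannon capacity almost unconstrained. A strongly regular graph with the parameters of the affine polar graph $\mathsf{VO}^{+}(2e,2)$ has capacity between $e+1$ and $2^e$. For every odd $b$, there is a constant $C$ such that, for all $e$, every multiple of $1/b$ between $2e+C$ and $2^e-C$ is the exact capacity of such a graph. A version of this result, with a shorter interval, holds over every finite field. It implies that, for every positive integer $b$, all sufficiently large multiples of $1/b$ are Shannon capacities of primitive strongly regular graphs. In particular, there are strongly regular graphs whose capacity is attained by no block code and no finite-state code, and equals neither the Lov\'{a}sz bound nor the Haemers rank bound. The main tool is an embedding that transfers the capacity of a graph to a strongly regular graph, up to an explicit affine change, whenever its fractional Haemers bound over a finite field is tight. As a complement, it is shown that in a geometric strongly regular graph, a finite-state code attains the Lov\'{a}sz bound only if an independent set does.
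\end{abstract}

\section{Introduction}

The Shannon capacity $\Theta(\Gr{G})$ measures the rate of error-free communication over a channel with confusion graph $\Gr{G}$ \cite{Shannon56}. It lies between the independence number $\alpha(\Gr{G})$ and the Lov\'{a}sz $\theta$-function $\theta(\Gr{G})$ \cite{Lovasz79}. Strongly regular graphs supply many of the cases in which it is known. Lov\'{a}sz determined it for the pentagon and the Petersen graph. Sason \cite{Sason23} expressed $\theta(\Gr{G})$ through the four parameters of a strongly regular graph, and used this to find the capacities of the Shrikhande, Hall--Janko, Hoffman--Singleton and Chang graphs, four affine polar graphs, and others. He later showed that a self-complementary strongly regular graph of order $n$ has capacity $\sqrt n$ \cite{Sason24}.

In these examples, the capacity equals the $\theta$-function, so it can be read off the parameters. Haemers \cite{Haemers79} showed that this equality fails for the complement of the Schl\"{a}fli graph. For the binary symplectic graphs, his rank bound meets the independence number far below the $\theta$-function \cite{Peeters96}. In all the published cases known to us, however, the capacity of a strongly regular graph is attained at block length one or two.

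General graphs are less well behaved. Their capacity need not be attained at any block length \cite{GuoW90}, even when they are connected \cite{LaviS25}. It can also be a non-integral rational number \cite[Section~13]{Products26}, which answers a question in \cite{LaviS25}. The graphs in those works are not strongly regular. It is natural to ask whether strong regularity excludes such behavior, and how much the parameters reveal about the capacity. This paper shows that the behavior persists and that, for infinitely many parameter sets, the parameters reveal very little.

The results are as follows.
\begin{enumerate}[(1)]
\item Fix an odd $b$. The strongly regular graphs with the parameters of $\mathsf{VO}^{+}(2e,2)$ realize, as exact capacities, all multiples of $1/b$ in $[2e+C,\,2^e-C]$, where $C$ depends only on $b$. No graph with these parameters has capacity outside $[e+1,\,2^e]$. A version with a shorter interval holds over every finite field whose characteristic does not divide $b$ (Theorem~\ref{thm:main}).
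\item For every $b\in\mathbb{N}$, all sufficiently large multiples of $1/b$ are capacities of primitive strongly regular graphs. The non-integral values are attained by no block code and no finite-state code (Corollaries~\ref{cor:all} and~\ref{cor:unattained}).
\item If the capacity of a graph equals its fractional Haemers bound over a finite field, then it reappears, multiplied and shifted by explicit integers, as the capacity of a strongly regular graph (Proposition~\ref{prop:embedding}).
\item In a geometric strongly regular graph, a finite-state code attains $\theta(\Gr{G})$ if and only if $\alpha(\Gr{G})=\theta(\Gr{G})$ (Proposition~\ref{prop:geometric}).
\end{enumerate}

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:proofs} proves them.

\section{Preliminaries}
\label{sec:prelim}

All graphs are finite, simple and undirected. The complement of $\Gr{G}$ is $\CGr{G}$, a disjoint union is written $\Gr{G}+\Gr{H}$, and $\ell\,\Gr{G}$ consists of $\ell$ disjoint copies of $\Gr{G}$. The term \emph{non-adjacent} always refers to distinct vertices. Two vertices of a strong product are non-adjacent if and only if they are non-adjacent in some coordinate. The Shannon capacity is
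\begin{equation}
\Theta(\Gr{G})=\sup_{k\in\mathbb{N}}\alpha(\Gr{G}^{\boxtimes k})^{1/k}.
\end{equation}
It does not increase on passing to an induced subgraph, and by \cite{Shannon56},
\begin{equation}
\label{eq:superadd}
\Theta(\Gr{G}+\Gr{H})\ge\Theta(\Gr{G})+\Theta(\Gr{H}).
\end{equation}

A \emph{strongly regular graph} $\SRG(n,d,\lambda,\mu)$ is a $d$-regular graph of order $n$, neither complete nor empty, in which adjacent vertices have $\lambda$ common neighbors and non-adjacent vertices have $\mu$. It is \emph{primitive} if it and its complement are connected, which holds when $0<\mu<d$. Its complement is strongly regular, and by \cite[Corollary~1]{Sason23},
\begin{equation}
\label{eq:theta}
\theta(\CGr{G})=\frac{n}{\theta(\Gr{G})}=1+\frac{2d}{\mu-\lambda+\sqrt{(\mu-\lambda)^2+4(d-\mu)}}.
\end{equation}

Throughout, $q$ is a power of a prime $p$. The following variant of the Haemers bound is due to Blasiak \cite{Blasiak13}, and it was studied by Bukh and Cox \cite{BukhC19}.

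\begin{definition}
A \emph{$t$-representation} of $\Gr{G}$ is a matrix $M$ over $\F_q$, made of $t\times t$ blocks $M_{uv}$ indexed by pairs of vertices, such that $M_{vv}=I_t$ for all $v$ and $M_{uv}=0$ for all non-adjacent $u,v$. The \emph{fractional Haemers bound} $\Hq(\Gr{G})$ is the infimum of $\rank(M)/t$ over all $t$ and all $t$-representations.
\end{definition}

We recall three known properties, with their short justifications.
\begin{enumerate}[(H1)]
\item $\Theta(\Gr{G})\le\Hq(\Gr{G})$. Indeed, $M^{\otimes k}$ contains an identity submatrix of order $t^k\alpha(\Gr{G}^{\boxtimes k})$.
\item If the vertex set is partitioned into sets inducing $\Gr{G}_1,\dots,\Gr{G}_k$, then $\Hq(\Gr{G})\le\sum_i\Hq(\Gr{G}_i)$. To see this, make the block sizes equal by taking Kronecker products with identity matrices, and form the direct sum.
\item If a list of $k$ cliques covers each vertex exactly $t$ times, then $\Hq(\Gr{G})\le k/t$. Here one takes $M_{uv}=X_uX_v^{\mathrm T}$, where the rows of $X_v$ are the standard unit vectors of $\F_q^k$ indexed by the cliques containing $v$.
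\end{enumerate}

A \emph{code} for $\Gr{G}$ is a set $\mathcal{C}$ of words over its vertex set such that, for every $k$, the set $\mathcal{C}_k$ of words of length $k$ is independent in $\Gr{G}^{\boxtimes k}$. Its \emph{growth rate} is $\limsup_k|\mathcal{C}_k|^{1/k}$. The code is \emph{finite-state} if it is accepted by a deterministic finite automaton; see \cite{Meiburg24}. After deleting the states that lie on no accepting path, the growth rate is the spectral radius of the integer matrix that counts transitions.

Finally, let $Q$ be a quadratic form on a space $U$ of dimension $2h\ge4$ over $\F_q$. Suppose that its polar form $B(u,v)=Q(u+v)-Q(u)-Q(v)$ is nondegenerate. The following facts hold in every characteristic \cite[Chapters~7 and~11]{Taylor92}.
\begin{enumerate}[(Q1)]
\item $Q$ vanishes on some subspace of dimension $h-1$.
\item For each $c\in\F_q$, the isometry group of $Q$ is transitive on the nonzero vectors $u$ with $Q(u)=c$ (Witt's theorem). There are at least $q^{2h-1}-q^h\ge\frac12q^{2h-1}$ such vectors.
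\end{enumerate}

\section{Theorems, Discussions and Examples}
\label{sec:results}

For an integer $e\ge2$, set
\begin{equation}
\tau=\tau(q,e)=1+\frac{q^e-1}{q-1}.
\end{equation}
Let $\Fam(q,e)$ be the family of all graphs whose complement is strongly regular with parameters
\begin{equation}
\label{eq:params}
\SRG\bigl(\tau q^e,\;(\tau-1)q^{e-1},\;(\tau-2)q^{e-2},\;(\tau-2)q^{e-2}\bigr).
\end{equation}
In \eqref{eq:params}, $\lambda=\mu>0$ and $d-\mu=q^{2e-2}$. The graphs in $\Fam(q,e)$ are therefore primitive strongly regular graphs with common parameters, and \eqref{eq:theta} gives
\begin{equation}
\label{eq:thetatau}
\theta(\Gr{G})=\tau,\qquad \Gr{G}\in\Fam(q,e).
\end{equation}
For $q=2$, we have $\tau=2^e$, and $\Fam(2,e)$ consists of the graphs with the parameters of the affine polar graph $\mathsf{VO}^{+}(2e,2)$, namely
\[
\SRG\bigl(4^e,\;(2^{e-1}+1)(2^e-1),\;4^{e-1}+2^{e-1}-2,\;4^{e-1}+2^{e-1}\bigr).
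\]
The capacities of $\mathsf{VO}^{+}(4,2)$ and $\mathsf{VO}^{+}(6,2)$ were found in \cite{Sason23}, and both equal $\tau$.

\subsection{From arbitrary graphs to strongly regular graphs}
\label{sub:embedding}

\begin{proposition}
\label{prop:embedding}
Let $\Gr{H}$ be a graph on $\nu$ vertices, and let $R$ be a positive multiple of $2p$ such that
\begin{equation}
\label{eq:Rlarge}
q^{R/2-2}>2q^2(\nu R)^3.
\end{equation}
Then, for every $e\ge R/2-2$, there is a graph $\Gr{G}\in\Fam(q,e)$ with
\begin{equation}
\label{eq:embedding}
\tau-\nu R+R\,\Theta(\Gr{H})\;\le\;\Theta(\Gr{G})\;\le\;\tau-\nu R+R\,\Hq(\Gr{H}).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{proofs:embedding}.
\end{IEEEproof}

The bounds in \eqref{eq:embedding} coincide when $\Theta(\Gr{H})=\Hq(\Gr{H})$. The next result supplies such graphs.

\begin{proposition}
\label{prop:rational}
Let $w\ge2$ satisfy $w\equiv1\pmod p$, let $m$ be a positive multiple of $w+1$, and put $N=\binom mw$. Let $\Gr{A}$ be the graph on the $w$-subsets of $\{1,\dots,m\}$ in which two subsets are adjacent if $p$ divides the size of their intersection. For every integer $\ell\ge N/m^2$, the graph $\Gr{H}=\Gr{A}+\ell\,\CGr{A}$ satisfies
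\begin{equation}
\label{eq:rational}
\Theta(\Gr{H})=\Hq(\Gr{H})=\frac Nm+\ell m.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{proofs:embedding}.
\end{IEEEproof}

\begin{example}
Take $q=2$, $w=3$, $m=12$ and $\ell=2$. Then $N=220$, and $\Gr{H}$ has $660$ vertices and capacity $127/3$. Condition \eqref{eq:Rlarge} holds for $R=112$. Hence, for every $e\ge54$, some strongly regular graph with the parameters of $\mathsf{VO}^{+}(2e,2)$ has
\[
\theta(\Gr{G})=2^e,\qquad \Theta(\Gr{G})=2^e-\frac{207536}{3}.
\]
\end{example}

\begin{remark}
The graphs in Proposition~\ref{prop:embedding} are complements of graphs from the construction of Wallis \cite{Wallis71} and Fon-Der-Flaass \cite{FonDerFlaass02}. The new step is to choose the free data of that construction so that the capacity can be controlled. It is not enough to find a given induced subgraph, because the many other vertices may raise the capacity. Here, a quadratic form bounds their contribution by the factor $R$, and regular simplices for that form recover the same factor from below.

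The lower bound in Proposition~\ref{prop:rational} uses Alon's method of pairing a graph with its complement \cite{Alon98}; see also \cite[Section~7]{LaviS25}. That method is applied in \cite[Section~13]{Products26} to obtain the capacity $13/2$ from the Petersen graph. For Proposition~\ref{prop:embedding}, the matching upper bound must come from a rank over a finite field, which explains our choice of $\Gr{A}$.
\end{remark}

\subsection{Prescribing the capacity within one parameter set}
\label{sub:main}

The following is the main result.

\begin{theorem}
\label{thm:main}
Let $q$ be a power of a prime $p$, and let $b\in\mathbb{N}$ not be divisible by $p$. There is a constant $C=C(q,b)$ such that the following holds for all $e\ge2$.
\begin{enumerate}[(a)]
\item Every multiple $x$ of $1/b$ with $Ce\sqrt\tau\le x\le\tau-C$ is the Shannon capacity of a graph in $\Fam(q,e)$.
\item If $q=2$, the same holds for every multiple $x$ of $1/b$ with $2e+C\le x\le2^e-C$.
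\end{enumerate}
In addition:
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item If $e\ge20$, every integer $x$ with $2e+6\le x\le2^e$ is the Shannon capacity of a graph in $\Fam(2,e)$.
\item Every $\Gr{G}\in\Fam(2,e)$ satisfies $e+1\le\Theta(\Gr{G})\le2^e$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{proofs:main}.
\end{IEEEproof}

By Item~(d), the interval in Item~(b) is best possible up to an additive constant at its upper end, and up to a factor $2+o(1)$ at its lower end. The graphs that realize these values all have the same spectrum and the same $\theta$-function. It was known that the binary rank of the adjacency matrix can vary among strongly regular graphs with equal parameters (see, e.g., \cite{AbiadH16}), but ranks alone give only upper bounds on the capacity.

\begin{corollary}
\label{cor:all}
For every $b\in\mathbb{N}$, there is a number $x_0(b)$ such that every multiple of $1/b$ that exceeds $x_0(b)$ is the Shannon capacity of a primitive strongly regular graph.
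\end{corollary}
\begin{IEEEproof}
See Section~\ref{proofs:main}.
\end{IEEEproof}

\begin{corollary}
\label{cor:unattained}
For every prime power $q$ and all sufficiently large $e$, there is a graph $\Gr{G}\in\Fam(q,e)$ such that:
\begin{enumerate}[(a)]
\item $\alpha(\Gr{G}^{\boxtimes k})^{1/k}<\Theta(\Gr{G})$ for all $k\in\mathbb{N}$;
\item every finite-state code for $\Gr{G}$ has growth rate smaller than $\Theta(\Gr{G})$;
\item $\Theta(\Gr{G})$ is smaller than $\theta(\Gr{G})$, and smaller than the (non-fractional) Haemers rank bound over every field.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{proofs:main}.
\end{IEEEproof}

\subsection{Attaining the $\theta$-function in geometric strongly regular graphs}
\label{sub:geometric}

We now turn to the upper end of the range. The capacities in \cite{Sason23} are certified by an independent set of size $\theta(\Gr{G})$, whereas the pentagon requires a longer code. For a large class of strongly regular graphs, finite-state codes certify the equality $\Theta(\Gr{G})=\theta(\Gr{G})$ in no further cases.

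Call a strongly regular graph $\Gr{G}$ of order $n$ \emph{geometric} if it has a family of cliques of size $n/\theta(\Gr{G})$ that covers every edge and covers all vertices equally often. This is slightly wider than the usual notion, in which each edge lies in exactly one of the cliques. It includes the triangular graphs, the Latin square graphs, the block graphs of Steiner systems, and the graphs $\mathsf{VO}^{+}(2e,q)$; see \cite{BrouwerM22}. By \cite{Neumaier79}, it includes all but finitely many primitive strongly regular graphs with any given smallest eigenvalue.

\begin{proposition}
\label{prop:geometric}
A geometric strongly regular graph $\Gr{G}$ has a finite-state code of growth rate $\theta(\Gr{G})$ if and only if $\alpha(\Gr{G})=\theta(\Gr{G})$.
\end{proposition}
\begin{IEEEproof}
See Section~\ref{proofs:geometric}.
\end{IEEEproof}

\begin{example}
The graph of a Latin square of order $k\ge3$ has $\theta$-function $k$. By Proposition~\ref{prop:geometric}, it has a finite-state code of growth rate $k$ exactly when the square has a transversal.
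\end{example}

\begin{remark}
Two questions are left open. First, Proposition~\ref{prop:geometric} does not cover arbitrary codes, and we do not know whether $\Theta(\Gr{G})=\theta(\Gr{G})$ forces $\alpha(\Gr{G})=\theta(\Gr{G})$ for geometric strongly regular graphs. Second, all the exact values obtained here are rational, and we do not know whether a graph in $\Fam(q,e)$ can have an irrational capacity.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sub:embedding}}
\label{proofs:embedding}

\subsubsection{Assembling a strongly regular graph}
Fix $q$ and $e\ge2$. A \emph{patch} is a finite set $T$ together with the following data for all distinct $i,j\in T$:
\begin{itemize}
\item a nonzero linear form $a_{ij}$ on $\F_q^e$, such that for each fixed $i$, no two of the forms $a_{ij}$ are proportional;
\item a constant $c_{ij}=c_{ji}\in\F_q$.
\end{itemize}
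The graph $\Gr{G}(T)$ has vertex set $T\times\F_q^e$. Distinct vertices $(i,\xi)$ and $(j,\eta)$ are \emph{non-adjacent} if and only if
\begin{equation}
\label{eq:nonadj}
i\ne j\quad\text{and}\quad a_{ij}(\xi)+a_{ji}(\eta)=c_{ij}.
\end{equation}
Let $\Gr{G}_0(T)$ be the subgraph induced on $T\times\{0\}$. Its vertices $(i,0)$ and $(j,0)$ are non-adjacent exactly when $c_{ij}=0$.

\begin{lemma}
\label{lem:assemble}
Let $T_1,\dots,T_k$ be patches with $\sum_i|T_i|\le\tau$. Then some $\Gr{G}\in\Fam(q,e)$ satisfies
\begin{equation}
\label{eq:assemble}
\sum_{i=1}^k\Theta\bigl(\Gr{G}_0(T_i)\bigr)\;\le\;\Theta(\Gr{G})-\Bigl(\tau-\sum_{i=1}^k|T_i|\Bigr)\;\le\;\sum_{i=1}^k\Hq\bigl(\Gr{G}(T_i)\bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take the patches to be disjoint, and add one-element patches until their union $T$ has $\tau$ elements. There are exactly $\tau-1$ proportionality classes of nonzero linear forms on $\F_q^e$. For each $i\in T$, we can therefore choose the missing forms $a_{ij}$ so that every class is used once. Put $c_{ij}=0$ when $i$ and $j$ lie in different patches. This makes $T$ a patch. Let $\Gr{G}=\Gr{G}(T)$.

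We check that $\CGr{G}$ has the parameters \eqref{eq:params}, as in \cite{Wallis71,FonDerFlaass02}. Call $\{j\}\times\F_q^e$ the $j$th part. In $\CGr{G}$, a vertex has no neighbors in its own part and $q^{e-1}$ neighbors in each other part. Two distinct vertices $(i,\xi)$ and $(i,\xi')$ have $q^{e-1}$ common neighbors in the $j$th part if $a_{ij}(\xi-\xi')=0$, and none otherwise. Their total number of common neighbors is thus
\[
q^{e-1}\,\frac{q^{e-1}-1}{q-1}=(\tau-2)q^{e-2}.
\]
For vertices in different parts $i$ and $i'$, the common neighbors in a third part $j$ are the solutions of two affine equations with the independent linear parts $a_{ji}$ and $a_{ji'}$. This again gives $(\tau-2)q^{e-2}$ in total. Hence $\Gr{G}\in\Fam(q,e)$.

By the choice of the constants $c_{ij}$, the induced subgraph $\Gr{G}_0(T)$ is the disjoint union of the graphs $\Gr{G}_0(T_i)$ and $\tau-\sum_i|T_i|$ isolated vertices. The lower bound in \eqref{eq:assemble} follows from \eqref{eq:superadd}. The upper bound follows from (H1) and (H2), since a one-element patch induces a clique, whose fractional Haemers bound is~$1$.
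\end{IEEEproof}

\subsubsection{Simplices in general position}
Let $R\ge6$ be a multiple of $2p$. On $W=\{u\in\F_q^R:\sum_iu_i=0\}$, consider the quadratic form
\[
Q(u)=-\sum_{i<j}u_iu_j.
\]
Its polar form on $W$ is $B(u,v)=\sum_iu_iv_i$. The all-ones vector $\one$ lies in $W$ and spans the radical of $B$. Also, $Q(\one)=-\frac R2(R-1)=0$, since $p$ divides $R/2$. Consequently, $Q$ descends to the space
\[
U=W/\langle\one\rangle,\qquad \dim U=R-2,
\]
where its polar form is nondegenerate.

A \emph{simplex} is a set of $R$ points of $U$ such that $Q(z-z')=1$ for any two of them. If $\delta_1,\dots,\delta_R$ are the standard unit vectors, then the images of the vectors $\delta_i-\delta_1$ form a simplex $S$. Moreover,
\begin{equation}
\label{eq:rank}
\rank\bigl(1-Q(u-v)\bigr)_{u,v\in U}\le R,
\end{equation}
because $1-Q(u-v)=\bigl(1-Q(u)\bigr)-Q(v)+B(u,v)$.

For $1\le s\le R/2-2$, use (Q1) to fix an $s$-dimensional subspace $L\subseteq U$ on which $Q$ vanishes. Let $L^\perp$ be its orthogonal space with respect to $B$, so $|U/L^\perp|=q^s$. A list of points of $U$ is \emph{generic} if their images in $U/L^\perp$ are distinct and no three of the images lie on an affine line.

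\begin{lemma}
\label{lem:generic}
If $q^s>2q^2(\nu R)^3$, then there are $\nu$ simplices whose $\nu R$ points together are generic.
\end{lemma}

\begin{IEEEproof}
For $v=1,\dots,\nu$, let $S_v=g_vS+y_v$, where the isometries $g_v$ and the vectors $y_v\in U$ are independent and uniformly distributed. Each $S_v$ is a simplex. If the resulting list of $\nu R$ points is not generic, then $L^\perp$ contains an expression
\[
z-z'\qquad\text{or}\qquad z-\gamma z'-(1-\gamma)z'',\quad\gamma\in\F_q\setminus\{0,1\},
\]
in distinct entries of the list. There are at most $q(\nu R)^3$ such expressions.

Suppose that the entries in an expression do not all come from one simplex. Then some $S_v$ contributes exactly one of them, so $y_v$ has a nonzero coefficient. The expression is uniform on $U$, and it lies in $L^\perp$ with probability $q^{-s}$.

Suppose that they all come from $S_v$. Then $y_v$ cancels, and the expression equals $g_vu$, where $u$ is represented by a vector with two or three nonzero coordinates. Since $R>3$, we have $u\ne0$ in $U$. By (Q2), the probability that $g_vu\in L^\perp$ is at most
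\[
\frac{q^{R-2-s}}{\frac12q^{R-3}}=2q^{1-s}.
\]
By the union bound, the list fails to be generic with probability at most $2q^{2-s}(\nu R)^3<1$.
\end{IEEEproof}

Now suppose that $e\ge s$, and fix a surjective linear map $\pi\colon\F_q^e\to L$. For a generic set $T\subseteq U$ and distinct $z,z'\in T$, define
\begin{equation}
\label{eq:standard}
a_{zz'}(\xi)=B(\pi\xi,\,z-z'),\qquad c_{zz'}=1-Q(z-z').
\end{equation}
The linear map $u\mapsto B(\pi(\cdot),u)$ has kernel $L^\perp$. Genericity therefore says that the forms $a_{zz'}$ are nonzero and, for fixed $z$, pairwise non-proportional. Thus \eqref{eq:standard} defines a patch, called the \emph{standard patch} on $T$.

Put $\phi(z,\xi)=z+\pi\xi$. Since $Q$ vanishes on $L$, for distinct $z,z'\in T$ we have
\begin{equation}
\label{eq:key}
1-Q\bigl(\phi(z,\xi)-\phi(z',\eta)\bigr)=c_{zz'}-a_{zz'}(\xi)-a_{z'z}(\eta).
\end{equation}
By \eqref{eq:nonadj}, the left-hand side vanishes on all non-adjacent pairs of the standard patch.

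\subsubsection{Proof of Proposition~\ref{prop:embedding}}
Let $s=R/2-2$. By \eqref{eq:Rlarge} and Lemma~\ref{lem:generic}, there are disjoint simplices $S_v$, one for each vertex $v$ of $\Gr{H}$, whose union $T$ is generic. Start from the standard patch on $T$, and reset $c_{zz'}=0$ whenever $z\in S_v$ and $z'\in S_{v'}$ with $v,v'$ non-adjacent in $\Gr{H}$. We claim that the resulting patch satisfies
\begin{equation}
\label{eq:patchH}
|T|=\nu R,\qquad\Theta\bigl(\Gr{G}_0(T)\bigr)\ge R\,\Theta(\Gr{H}),\qquad\Hq\bigl(\Gr{G}(T)\bigr)\le R\,\Hq(\Gr{H}).
\end{equation}

For the lower bound, note that $c_{zz'}=0$ in two cases: when $z,z'$ lie in the same simplex, and when they lie in the simplices of non-adjacent vertices. Hence, for an independent set $\mathcal I$ of $\Gr{H}^{\boxtimes k}$, the set
\[
\bigcup_{(v_1,\dots,v_k)\in\mathcal I}S_{v_1}\times\dots\times S_{v_k}
\]
is independent in $\Gr{G}_0(T)^{\boxtimes k}$, where $z$ is identified with $(z,0)$. It has $R^k|\mathcal I|$ elements, which proves the lower bound.

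For the upper bound, let $M$ be a $t$-representation of $\Gr{H}$. For $z\in S_v$ and $z'\in S_{v'}$, define the block
\[
M'_{(z,\xi),(z',\eta)}=\Bigl(1-Q\bigl(\phi(z,\xi)-\phi(z',\eta)\bigr)\Bigr)\,M_{vv'}.
\]
The diagonal blocks equal $I_t$. Suppose that $(z,\xi)$ and $(z',\eta)$ are non-adjacent. If $v,v'$ are non-adjacent, then $M_{vv'}=0$. Otherwise, $c_{zz'}$ was not reset, and the scalar factor vanishes by \eqref{eq:key}. So $M'$ is a $t$-representation of $\Gr{G}(T)$. Up to repeated rows and columns, it is a submatrix of the Kronecker product of $M$ and the matrix in \eqref{eq:rank}. Hence $\rank(M')\le R\rank(M)$, which proves \eqref{eq:patchH}.

Finally, $\tau>q^{e-1}\ge q^{s-1}>\nu R$ by \eqref{eq:Rlarge}. Applying Lemma~\ref{lem:assemble} to the single patch $T$ gives \eqref{eq:embedding}.

\subsubsection{Proof of Proposition~\ref{prop:rational}}
Partition $\{1,\dots,m\}$ into groups of size $w+1$, and take all $w$-subsets of the groups. These $m$ sets have pairwise intersections of size $0$ or $w-1$, so they form a clique of $\Gr{A}$. Thus $\alpha(\CGr{A})\ge m$. The images of this clique under the $m!$ permutations cover each vertex $m!\,m/N$ times, so $\Hq(\Gr{A})\le N/m$ by (H3).

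The matrix of intersection sizes modulo $p$ is a $1$-representation of $\CGr{A}$, since $w\equiv1\pmod p$. It is a Gram matrix of vectors in $\F_q^m$, so $\Hq(\CGr{A})\le m$. By (H1) and (H2),
\[
\Theta(\Gr{H})\le\Hq(\Gr{H})\le\frac Nm+\ell m.
\]

For the converse, $\Gr{H}^{\boxtimes k}$ is the disjoint union, over $0\le i\le k$, of $\binom ki\ell^{k-i}$ copies of $\Gr{A}^{\boxtimes i}\boxtimes\CGr{A}^{\boxtimes(k-i)}$. The diagonal of $\Gr{A}\boxtimes\CGr{A}$ is an independent set of size $N$. For $i\le k/2$, each copy therefore has an independent set of size $N^im^{k-2i}$. It follows that
\[
\alpha(\Gr{H}^{\boxtimes k})\ge\sum_{i\le k/2}\binom ki\Bigl(\frac Nm\Bigr)^i(\ell m)^{k-i}\ge\frac12\Bigl(\frac Nm+\ell m\Bigr)^k.
\]
The last step uses $N/m\le\ell m$, which makes the term with index $i\le k/2$ at least as large as the term with index $k-i$. Taking $k$th roots and letting $k\to\infty$ gives \eqref{eq:rational}.

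\subsection{Proofs for Section~\ref{sub:main}}
\label{proofs:main}

\subsubsection{Patches with a prescribed deficiency}
Say that a patch $T$ has \emph{value} $c$ if
\[
\Theta\bigl(\Gr{G}_0(T)\bigr)\ge c\ge\Hq\bigl(\Gr{G}(T)\bigr).
\]
Its \emph{deficiency} is then $|T|-c\ge0$. Suppose that some patches have total deficiency $\tau-x$ and total value at most $x$. Then their total size is at most $\tau$, and the two bounds in Lemma~\ref{lem:assemble} coincide. Thus:
\begin{quote}
$(\ast)$ If some patches have total deficiency $\tau-x$ and total value at most $x$, then $x$ is the Shannon capacity of a graph in $\Fam(q,e)$.
\end{quote}

Let $R_e$ be the least multiple of $2p$ that is at least $2e+4$. Then $R_e\le2e+2p+2$.

\begin{lemma}
\label{lem:filler}
Suppose that $q^e>2q^2R_e^3$. For every integer $t$ with $R_e\le t\le\sqrt\tau+1$, there is a patch of size $t$ and value $R_e$. If $q=2$, this holds for all integers $t$ with $R_e\le t\le\tau$.
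\end{lemma}

\begin{IEEEproof}
Use the quadratic space above with $R=R_e$ and $s=e$. Lemma~\ref{lem:generic}, with $\nu=1$, gives a generic simplex. We enlarge it one point at a time.

Suppose that a generic set has $j\le\sqrt\tau$ points. The lines through pairs of their images cover at most $q\binom j2<q\tau/2\le q^e$ points of $U/L^\perp$, where we used $\tau\le2q^{e-1}$. So another point can be added. If $q=2$, a line has only two points, and genericity only requires distinct images. The set can then be enlarged until it has $2^e=\tau$ points.

Consider the standard patch on a generic set $T$ of size $t$ that contains the simplex. The simplex gives an independent set of size $R_e$ in $\Gr{G}_0(T)$. By \eqref{eq:key} and \eqref{eq:rank}, the entries $1-Q\bigl(\phi(z,\xi)-\phi(z',\eta)\bigr)$ form a $1$-representation of $\Gr{G}(T)$ of rank at most $R_e$. The patch therefore has value $R_e$.
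\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\emph{Items (a) and (b).} It suffices to treat large $e$, since increasing $C$ makes the intervals empty for the finitely many remaining values.

We first construct a patch, of size independent of $e$, that supplies the fractional part of $x$. Choose $w\ge2$ with $w\equiv1\pmod p$ such that $w$ is divisible by $b$ if $p=2$, and by $2b$ if $p$ is odd. This is possible because $p\nmid b$. Let $\Gr{H}$ be the graph in Proposition~\ref{prop:rational} with $m=(w+1)!$ and $\ell=N$. For $1\le i<w$, the integer $m/i$ is divisible by $w$. Hence
\[
\frac Nm=\frac1w\prod_{i=1}^{w-1}\Bigl(\frac mi-1\Bigr)\equiv\frac{(-1)^{w-1}}{w}\pmod1.
\]
Choose $R=2p^a$ with $a\ge1$ so large that \eqref{eq:Rlarge} holds for $\Gr{H}$. By \eqref{eq:rational} and \eqref{eq:patchH}, for every $e\ge R/2-2$ there is a patch $P$ of size $t_0=\nu R$ and value $c_0=R\,\Theta(\Gr{H})$. Neither number depends on $e$. In lowest terms, $c_0$ has denominator $w$ if $p=2$, and $w/2$ if $p$ is odd. In both cases, the denominator is a multiple of $b$.

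Let $x$ be a multiple of $1/b$ with $0\le x\le\tau-wt_0$. There is an integer $k$ with $0\le k<w$ and $kc_0\equiv x\pmod1$. Then
\[
D=\tau-x-k(t_0-c_0)
\]
is an integer with $0\le D\le\tau$. Take $k$ copies of $P$. To apply $(\ast)$, we add patches of total deficiency $D$.

Let $q=2$, and suppose that $x\ge wt_0+R_e$. Then $R_e+D\le R_e+\tau-x\le\tau$. By Lemma~\ref{lem:filler}, there is a single patch of deficiency $D$ and value $R_e$. The total value is $kc_0+R_e\le x$. Since $R_e\le2e+6$, Item~(b) follows from $(\ast)$.

For general $q$ and large $e$, Lemma~\ref{lem:filler} gives patches of value $R_e$ with every integral deficiency from $0$ to $\lceil\sqrt\tau/2\rceil$. At most $2\sqrt\tau+1$ of them suffice to reach total deficiency exactly $D$. The total value is at most
\[
wt_0+(2\sqrt\tau+1)(2e+2p+2)\le Ce\sqrt\tau
\]
for a suitable $C=C(q,b)\ge wt_0$. Item~(a) follows from $(\ast)$.

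\emph{Item (c).} For $e\ge20$, we have $2^e>8(2e+6)^3$, so Lemma~\ref{lem:filler} applies with $q=2$. Let $x$ be an integer with $2e+6\le x\le2^e$. Apply $(\ast)$ to one patch of size $2^e-x+R_e$ and value $R_e\le x$.

\emph{Item (d).} The upper bound follows from \eqref{eq:thetatau}. For the lower bound, let $\overline A$ be the adjacency matrix of $\CGr{G}$, let $J$ be the all-ones matrix, and put $Y=J-2\overline A$. By \eqref{eq:params},
\[
\overline A^{\,2}=4^{e-1}I+(4^{e-1}-2^{e-1})J,\qquad \overline AJ=(2^{2e-1}-2^{e-1})J,
\]
which gives $Y^2=4^eI$. So every nonempty vertex set $X$ satisfies $\one_X^{\mathrm T}Y\one_X\le2^e|X|$. It follows that some vertex of $X$ is non-adjacent in $\Gr{G}$ to at least $(|X|-2^e)/2$ vertices of $X$.

Start with the set $X_0$ of all vertices. Given $X_i$, choose such a vertex in it, and let $X_{i+1}$ be the set of vertices of $X_i$ that are non-adjacent to the chosen one. By induction, $|X_i|+2^e\ge2^{-i}(4^e+2^e)$. Hence $X_0,\dots,X_e$ are nonempty, and the $e+1$ chosen vertices form an independent set.

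\subsubsection{Proof of Corollary~\ref{cor:all}}
Choose a prime $q$ that does not divide $b$. The numbers $\tau(q,e)$ grow exponentially in $e$, and $\tau(q,e+1)\le q\,\tau(q,e)$. For large $e$, the intervals in Theorem~\ref{thm:main}(a) that correspond to $e$ and $e+1$ therefore overlap. Their union contains a half-line.

\subsubsection{Proof of Corollary~\ref{cor:unattained}}
Apply Theorem~\ref{thm:main}(a) with $b=p+1$. For large $e$, it gives a graph whose capacity is a non-integral rational number. Such a number is not an algebraic integer. On the other hand, $\alpha(\Gr{G}^{\boxtimes k})^{1/k}$, the growth rate of a finite-state code, $\theta(\Gr{G})=\tau$, and the rank of any matrix are all algebraic integers. The corresponding lower and upper bounds on $\Theta(\Gr{G})$ are therefore strict.

\subsection{Proof for Section~\ref{sub:geometric}}
\label{proofs:geometric}

We prove Proposition~\ref{prop:geometric}. If $\alpha(\Gr{G})=\theta(\Gr{G})$, then the words over a largest independent set form the required code. The converse uses the maximal-row technique from the theory of unambiguous automata; see \cite{BerstelPR10}.

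Let $\mathcal K$ be a family of cliques as in the definition of a geometric graph, with each vertex in $r$ of them. Counting incidences gives $|\mathcal K|=r\,\theta(\Gr{G})$. Take a deterministic automaton for a code of growth rate $\theta(\Gr{G})$, in which every state lies on an accepting path. Restrict it to a strongly connected component whose transition-count matrix $Z$ has spectral radius $\theta(\Gr{G})$. By the Perron--Frobenius theorem, $Zy=\theta(\Gr{G})\,y$ for some positive vector $y$.

For $K\in\mathcal K$, let the matrix $Z_K$ count the transitions whose label lies in $K$. Since $\sum_KZ_K=rZ$,
\begin{equation}
\label{eq:average}
\frac1{|\mathcal K|}\sum_{K\in\mathcal K}Z_K\,y=y.
\end{equation}
For a word $\sigma=K_1\dots K_k$ over $\mathcal K$, put $Z_\sigma=Z_{K_1}\cdots Z_{K_k}$. All entries of $Z_\sigma$ are $0$ or $1$. Otherwise, two distinct paths with the same endpoints would have label sequences in $K_1\times\dots\times K_k$. These sequences are distinct by determinism. Adding a common prefix and suffix would turn them into two adjacent codewords.

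The rows of the matrices $Z_\sigma$ thus form a finite set, which is closed under right multiplication by each $Z_K$. Let $\beta>0$ be the maximum of $\rho y$ over the rows $\rho$ in this set, and call a row \emph{heavy} if it attains this maximum. By \eqref{eq:average}, if $\rho$ is heavy, then $\rho Z_K$ is heavy for every $K$. Fix a heavy row $\rho_0$, say row $i$ of $Z_{\sigma_0}$.

There is a word $\sigma$ such that every row of $Z_\sigma$ is zero or heavy. Indeed, start with the empty word, and suppose that the current matrix $Z_\sigma$ has a nonzero row $\rho$ that is not heavy. By strong connectivity, there is a word $\sigma'$ such that entry $i$ of $\rho Z_{\sigma'}$ is $1$. Then $\rho Z_{\sigma'}Z_{\sigma_0}\ge\rho_0$ entrywise, so this row is heavy. Replace $\sigma$ by $\sigma\sigma'\sigma_0$. Zero rows stay zero and heavy rows stay heavy, so the process terminates.

Let $O$ be the set of indices of the nonzero rows of the final matrix $Z_\sigma$. Then $Z_\sigma y=\beta\,\one_O$. For each $K\in\mathcal K$, the row $\rho_0Z_KZ_\sigma$ is heavy, and therefore
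\begin{equation}
\label{eq:exact}
\rho_0\,Z_K\,\one_O=1.
\end{equation}
For a vertex $v$ of $\Gr{G}$, let $f(v)$ be the number of transitions labeled $v$ that lead from the support of $\rho_0$ to $O$. Equation \eqref{eq:exact} says that $\sum_{v\in K}f(v)=1$ for every $K\in\mathcal K$. Since $\mathcal K$ covers all vertices and edges, $f$ is the indicator function of an independent set. Summing over $K$ shows that this set has $|\mathcal K|/r=\theta(\Gr{G})$ elements, which completes the proof.

\end{document}
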